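# On InstaHide and Simplices: A Short Proof of Private Image Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Li, Song and Zhuo proved that Gaussian private images can be recovered exactly, up to the signs of their pixels, from the synthetic images that InstaHide releases. We give a short, elementary proof. A fourth-moment identity reveals how the mixtures overlap, and a grid structure in the overlaps reveals which images each mixture contains. Any $k+1$ mixtures forming a simplex then give a short list of candidates for a private pixel, and intersecting several lists leaves only the true magnitude. The argument also lowers the sample complexity when three or more private images are mixed. In that case it recovers every private image under the original hypotheses.

## 1 Introduction

InstaHide [HSLA20] was designed to let several parties train a common model without exchanging their data. The parties release synthetic images, each made in two steps:

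1. Mix $k_{\mathsf{priv}}$ random images from a private dataset of size $n_{\mathsf{priv}}$ with $k_{\mathsf{pub}}$ random images from a public dataset of size $n_{\mathsf{pub}}$.
2. Erase the sign of each of the $d$ pixels.

Chen, Li, Song and Zhuo showed that this fails to hide even images that have no structure at all.

**Theorem 1.1** ([CLSZ21, Theorem 4.1]). *Suppose all pixels of the original images are independent standard Gaussians. Let $K=k_{\mathsf{pub}}+k_{\mathsf{priv}}$, and suppose*
$$d\ge \mathrm{poly}(K)\log(n_{\mathsf{pub}}+n_{\mathsf{priv}}),\qquad m\ge K^{\mathrm{poly}(k_{\mathsf{priv}})}\,n_{\mathsf{priv}}^{\,k_{\mathsf{priv}}-\frac{2}{k_{\mathsf{priv}}+1}}.$$
*Then, with high probability, the entrywise absolute values of $k_{\mathsf{priv}}+2$ distinct private images can be computed from the public images and $m$ synthetic images. The running time is $O(dm^2+dn_{\mathsf{pub}}^2+n_{\mathsf{pub}}^{2\omega+1})$, where $\omega$ is the matrix multiplication exponent.*

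The success probability is specified as $9/10$ in [CLSZ21, Theorem 1.1].

**The Known Proof.** The original argument finds the public ingredients of each mixture by semidefinite programming. It measures the overlaps between mixtures by inverting the covariance of a folded Gaussian. It then looks for a *floral* family, which consists of all $k_{\mathsf{priv}}$-subsets of some $k_{\mathsf{priv}}+2$ private images. Most of the work goes into showing that such a family exists, is recognizable from its overlaps, determines the images, and can be found quickly by a recursive search.

**Our Results.** We prove Theorem 1.1 with four short lemmas that use none of this machinery. The proof gives somewhat more (see Theorem 4.1):

- The exponent of $n_{\mathsf{priv}}$ becomes $k_{\mathsf{priv}}-\frac{k_{\mathsf{priv}}}{k_{\mathsf{priv}}+1}$.
- The term $n_{\mathsf{pub}}^{2\omega+1}$ disappears from the running time.
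- Recovering all private images costs only a logarithmic factor in $m$.

**Degenerate Parameters.** Throughout we assume
$$k_{\mathsf{priv}}\ge2,\qquad n_{\mathsf{priv}}\ge k_{\mathsf{priv}}+2,\qquad n_{\mathsf{priv}}\ne2k_{\mathsf{priv}},\qquad k_{\mathsf{pub}}=0\ \text{ or }\ k_{\mathsf{pub}}<n_{\mathsf{pub}}.\tag{A}$$
The first condition is assumed in the proofs of [CLSZ21], and the second is needed for the conclusion to make sense. The last two are not stated there, but Theorem 1.1 is false without them (Appendix A).

## 2 Technical Preliminaries

**Notation.** From now on,
$$k=k_{\mathsf{priv}},\qquad n=n_{\mathsf{priv}},\qquad n_{\mathsf{tot}}=n+n_{\mathsf{pub}},\qquad N=\tbinom nk .$$
The private images are indexed by $[n]$, and the public ones by the rest of $[n_{\mathsf{tot}}]$. We write $e_s$ for a standard basis vector, $\mathbf 1_T$ for the indicator vector of a set, and $|v|$ for the entrywise absolute value of a vector. We abbreviate $(T\setminus\{a\})\cup\{b\}$ to $T-a+b$. Two $k$-sets are *adjacent* if they share exactly $k-1$ elements. All implied constants are absolute.

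### 2.1 The Generative Model

We use the model of [CLSZ21]. The matrix $\mathbf X\in\mathbb R^{d\times n_{\mathsf{tot}}}$ has independent $\mathcal N(0,1)$ entries. Its columns $x_s$ are the images, and its row $p_\ell$ collects their $\ell$-th pixels. For $i\in[m]$, the $i$-th *selection vector* and *synthetic image* are
$$w_i=u_i+\tfrac1{\sqrt k}\mathbf 1_{T_i},\qquad y_i=|\mathbf Xw_i|.$$
Here $T_i$ is a uniformly random $k$-subset of $[n]$. The *public part* $u_i$ is $1/\sqrt{k_{\mathsf{pub}}}$ times the indicator of a uniformly random set of $k_{\mathsf{pub}}$ public indices, and is zero if $k_{\mathsf{pub}}=0$. These choices are independent of each other and of $\mathbf X$. Rescaling all $w_i$ by a known constant would change nothing.

The attacker receives $y_1,\dots,y_m$ and the public images. Since recovery is exact, running times count operations on real numbers.

## 3 Proof Overview

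The algorithm has three stages.

**Learning the Overlaps.** A public image can be treated as a synthetic image whose selection vector is a basis vector. Correlating the squared pixels of two synthetic images gives the inner product of their selection vectors. So a single estimator yields both the public parts $u_i$ and the *Gram matrix* $\mathbf M_{ij}=|T_i\cap T_j|$.

**Factoring the Gram Matrix.** The sets $T_i-a+b$ adjacent to $T_i$ form a grid, with rows indexed by $a$ and columns by $b$. Rows are longer than columns, so we can recognize them. Comparing $T_i$ with the sets in row $a$ tells us which mixtures contain $a$.

**Recovering the Pixels.** For $k=2$, a triangle of mixtures isolates an image:
$$2x_s=(x_s+x_a)+(x_s+x_b)-(x_a+x_b).$$
We do not know the signs of the three terms at a given pixel, so we try all eight possibilities. The right value appears for every triangle through $s$, while a value of the wrong magnitude is soon missed by another triangle. For general $k$, simplices replace triangles.

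### 3.1 Other Attacks and Borrowed Ideas

From [CLSZ21] we take the plan of first computing $\mathbf M$. We also take the idea of enumerating signs on a small configuration, whose existence follows from a second moment bound.

Factoring $\mathbf M$ completely is the strategy of the heuristic attack of Carlini et al. [CDG+20] and of two theoretical follow-ups:

- Huang et al. [HST+20] treat $k=2$. They recover all images from $O(n\log n)$ samples, using lemmas of [CLSZ21] and time exponential in $m$.
- Chen, Song, Tao and Zhang [CSTZ22] factor $\mathbf M$ from a nearly linear number of samples by tensor decomposition. They then approximate the magnitudes of the large pixels.

Both use fewer samples than we do, but neither implies Theorem 1.1.

Correlating squares is a standard way to find supports in sparse phase retrieval [CLM16, WZG+16], and it appears as a heuristic in the experiments of [CLSZ21]. The median of means is also standard; see, e.g., [AMS99]. The grid, and the special role of $n=2k$, are classical features of the Johnson graph [BCN89, Section 9.1]; see also [Gan14]. We prove what we need of all three.

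## 4 Recovering Gaussian Private Images

**Theorem 4.1** (Main). *There is an absolute constant $C$ such that the following holds under (A). Let $1\le t\le n$ and $0<\delta\le1/2$, and suppose*
$$d\ge CK^5\log(n_{\mathsf{tot}}/\delta),\qquad m\ge C^k\,n^{k-\frac k{k+1}}\log(t/\delta).$$
*Then, with probability at least $1-\delta$, Algorithm 1 below runs in time $O(dm(m+n_{\mathsf{pub}}))$ and outputs $|x_s|$ for at least $t$ distinct private indices $s$, and nothing else.*

**Remark 4.2.**

- Theorem 1.1 is the case $t=k+2$, $\delta=1/10$, because $k\ge2$ and $mn_{\mathsf{pub}}\le m^2+n_{\mathsf{pub}}^2$.
- For $k\ge3$, the two exponents of $n$ differ by at least $1/4$. The hypotheses of Theorem 1.1 therefore allow $t=n$ and $\delta=1/n$.
- For $k=2$, the success probability under those hypotheses also tends to $1$ as $n\to\infty$. This optional strengthening is proved in Appendix B.

### 4.1 Learning the Overlaps via Fourth Moments

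**Lemma 4.3.** *If $d\ge CK^5\log(n_{\mathsf{tot}}/\delta)$, then with probability at least $1-\delta/3$ we can compute $u_1,\dots,u_m$ and $\mathbf M$ in time $O(dm(m+n_{\mathsf{pub}}))$.*

*Proof.* Let $\mathcal W$ consist of all possible selection vectors, together with $e_a$ for every public $a$. It has at most $2n_{\mathsf{tot}}^K$ members. They are nonnegative, and their squared norms are known and at most $2$. For $v,v'\in\mathcal W$ and a standard Gaussian vector $p$, put
$$\xi=\tfrac12\left(\langle v,p\rangle^2\langle v',p\rangle^2-\|v\|^2\|v'\|^2\right).$$
The Gaussian fourth-moment formula gives $\mathbf E\,\xi=\langle v,v'\rangle^2$, and Cauchy–Schwarz gives $\operatorname{Var}\xi=O(1)$.

The vectors $|\mathbf Xv|$ and $|\mathbf Xv'|$ supply $d$ independent copies of $\xi$. Split them into groups of size $\Theta(K^4)$ and take the median of the group means, in time $O(d)$. By Chebyshev's inequality, each group mean is within $1/(9K^2)$ of $\mathbf E\,\xi$ with probability at least $3/4$. By Hoeffding's inequality, so is the median, except with probability $\exp(-\Omega(d/K^4))$. By a union bound, this holds for all pairs in $\mathcal W$ with probability at least $1-\delta/3$. The square root of the positive part of the median is then within $1/(3K)$ of $\langle v,v'\rangle$.

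For public $a$, the number $\langle w_i,e_a\rangle$ is $0$ or $1/\sqrt{k_{\mathsf{pub}}}$, so rounding its estimate gives $u_i$. Rounding again gives the integer $\mathbf M_{ij}=k(\langle w_i,w_j\rangle-\langle u_i,u_j\rangle)$. ∎

### 4.2 Factoring the Gram Matrix via Grids

**Lemma 4.4.** *Except with probability $n^{2k}\exp\big(-m/(3kn^{k-1})\big)$, we can compute $T_1,\dots,T_m$ from $\mathbf M$, up to a relabeling of $[n]$, in time $O(k^2m^2)$.*

*Proof.* We may assume $n>2k$. Otherwise we work with the complements of the $T_i$. These are uniformly random sets of size $n-k$, where $2\le n-k<n/2$. Their intersections have the known sizes $n-2k+\mathbf M_{ij}$, and the claimed bounds for them are only smaller.

*The good event.* We require that every $(k-1)$-set $R$ lie in at least $k+2$ distinct sets among the $T_i$. If this fails for $R$, there is a $(k+1)$-set $Q$ disjoint from $R$ such that none of the sets $R\cup\{b\}$ with $b\notin R\cup Q$ was drawn. These sets number $n-2k\ge n/(3k)$, and each is drawn with probability at least $n^{-k}$ per sample. A union bound over the at most $n^{2k}$ pairs $(R,Q)$ gives the stated probability. Assume the good event from now on.

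*Finding the rows.* Repeated sets are recognized by $\mathbf M_{ij}=k$, and we count each only once. Fix $i$, and regard each drawn set $T_i-a+b$ adjacent to $T_i$ as a *cell* in row $a$ and column $b$. Two cells are adjacent exactly when they share a row or a column. Hence two adjacent cells, together with all cells adjacent to both, make up their common row or column.

Each of the $k$ rows has more than $k$ cells by the good event, whereas each column has at most $k$. To find the row of a given cell, pair it in turn with any $k$ cells adjacent to it. At least one of these is outside its column. That pair produces the row, which we recognize by its length. This takes $O(km)$ lookups in $\mathbf M$.

*Reading off the sets.* Take $k$ cells $T_j=T_i-a+b_j$ from row $a$. For every $i'\in[m]$,
$$\mathbf M_{ii'}-\mathbf M_{ji'}=\mathbb 1[a\in T_{i'}]-\mathbb 1[b_j\in T_{i'}].$$
A $k$-set cannot contain $a$ and all $k$ elements $b_j$. So $a\in T_{i'}$ if and only if one of these $k$ differences is positive. This gives $I_a=\{i':a\in T_{i'}\}$ in time $O(km)$.

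Do this for all $k$ rows of every $i$, and remove duplicates by radix sort. The total time is $O(k^2m^2)$. For $a\ne a'$, some drawn set contains $a$ but not $a'$: apply the good event to an $R$ that contains $a$ and avoids $a'$. So $I_1,\dots,I_n$ are nonempty and distinct, and we have found exactly these $n$ sets. They determine the $T_i$ up to relabeling. ∎

### 4.3 Existence of a Simplex

**Definition 4.5.** A *simplex with apex* $s\in[n]$ is a tuple of indices $J=(j_0,\dots,j_k)$ such that $s\notin T_{j_0}$ and $T_{j_1},\dots,T_{j_k}$ are the $k$ sets $T_{j_0}-a+s$ with $a\in T_{j_0}$. Its *faces* $T_{j_0},\dots,T_{j_k}$ are thus all the $k$-subsets of its *vertex set* $T_{j_0}\cup\{s\}$.

Cut $[m]$ into $r=\lfloor m/h\rfloor$ *batches* of size $h=\lceil6N^{k/(k+1)}\rceil$, ignoring any remainder. Since $N\ge\binom n2\ge n^2/4$, we have $N^{k/(k+1)}\ge n/2$, and in particular $h\ge n$.

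**Lemma 4.6.** *A given batch contains a simplex with a given apex $s$ with probability at least $2^{-O(k)}$.*

*Proof.* Let $Z$ count these simplices, as unordered sets of indices. We have $\binom h{k+1}(k+1)!\ge(h/e)^{k+1}$ and $\binom{n-1}k\ge N/(k+1)$, so
$$\mathbf EZ=\binom{n-1}k\binom h{k+1}\frac{(k+1)!}{N^{k+1}}\ge\frac{(6/e)^{k+1}}{k+1}\ge1 .$$

Let $\lambda=h/N\le7N^{-1/(k+1)}$, the expected number of copies of a given set in the batch. Condition on the sets indexed by $J$, and suppose they form a simplex with apex $s$. Every simplex counted by $Z$ is of one of three kinds.

- It shares no index with $J$. The expected number of these is at most $\mathbf EZ$.
- It has the same vertex set as $J$. Each face comes from $J$ or from a new index, so the expected number is at most $(1+\lambda)^{k+1}\le8^{k+1}$.
- It meets $J$ but has another vertex set. Two faces determine the vertex set, so it has exactly one shared index, one new vertex and $k$ new indices. The expected number is at most $(k+1)n\lambda^k\le2(k+1)7^k$.

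Therefore $\mathbf EZ^2\le\mathbf EZ\,(\mathbf EZ+2^{O(k)})$. By Cauchy–Schwarz, $\mathbb P[Z>0]\ge(\mathbf EZ)^2/\mathbf EZ^2\ge2^{-O(k)}$. ∎

### 4.4 Eliminating the Wrong Signs

Let $J$ be a simplex with apex $s$. Among $T_{j_1},\dots,T_{j_k}$, the apex occurs $k$ times and each element of $T_{j_0}$ occurs $k-1$ times. So with $c_0=-(k-1)/\sqrt k$ and $c_1=\dots=c_k=1/\sqrt k$,
$$\sum_{q=0}^kc_q\,(w_{j_q}-u_{j_q})=e_s.\tag{1}$$
Define the set of *candidates*
$$V_J=\Big\{\sum_{q=0}^kc_q\,(\varepsilon_qw_{j_q}-u_{j_q}):\ \varepsilon\in\{\pm1\}^{k+1}\Big\},$$
which contains $e_s$ by (1). At each pixel $\ell$, we can list the values of all candidates by trying all signs:
$$L_{J,\ell}=\Big\{\sum_{q=0}^kc_q\big(\pm(y_{j_q})_\ell-\langle u_{j_q},p_\ell\rangle\big)\Big\}=\{\langle v,p_\ell\rangle:v\in V_J\}.\tag{2}$$
The terms $\langle u_{j_q},p_\ell\rangle$ involve only public pixels, so they are known.

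From each batch that contains a simplex with apex $s$, we *select* the lexicographically first such tuple of indices.

**Lemma 4.7.** *Fix a batch, an apex $s$ and a vector $v\ne\pm e_s$. Conditioned on the batch having a selected simplex $J$, we have $\mathbb P[v\in V_J]\le k/(k+1)$.*

*Proof.* The selection ignores the public parts, and it is unchanged by relabeling $[n]\setminus\{s\}$. So under the conditioning, $T_{j_0}$ is a uniform $k$-subset of $[n]\setminus\{s\}$, and the public parts remain independent and uniform.

Suppose first that $v_a\ne0$ for some private $a\ne s$. Then $v\in V_J$ requires $a\in T_{j_0}$, which has probability $k/(n-1)\le k/(k+1)$.

Now suppose that $v_a=0$ for all private $a\ne s$, and that $v\in V_J$ arises from the signs $\varepsilon$. For $q'\in[k]$, let $a$ be the vertex missing from $T_{j_{q'}}$. Then
$$0=kv_a=\sum_{q\in[k]\setminus\{q'\}}(\varepsilon_q-\varepsilon_0).$$
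Every term is $0$ or $-2\varepsilon_0$, so every term vanishes. Using two values of $q'$, we see that all the signs agree. They are not all $+1$, because $v\ne e_s$. Hence, by (1),
$$v=-e_s-2\sum_{q=0}^kc_qu_{j_q}.$$
If $k_{\mathsf{pub}}=0$, this contradicts $v\ne-e_s$. Otherwise, since $c_0\neq0$, the equation determines $u_{j_0}$ from the other public parts. But $u_{j_0}$ is uniform over $\binom{n_{\mathsf{pub}}}{k_{\mathsf{pub}}}\ge2$ values, so the equation holds with probability at most $1/2$. ∎

### 4.5 Putting the Pieces Together

> **Algorithm 1.**
> 1. Compute the public parts $u_i$ and the Gram matrix $\mathbf M$ (Lemma 4.3).
> 2. Compute the sets $T_i$ (Lemma 4.4).
> 3. For each $s\in[n]$ that has a selected simplex, and each pixel $\ell$, intersect the lists $L_{J,\ell}$ of all selected simplices with apex $s$.
> 4. For each such $s$, if at every pixel the surviving numbers have a common absolute value, output the vector of these values.

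*Proof of Theorem 4.1.* Step 1 fails with probability at most $\delta/3$. So does Step 2 when $C$ is large, since
$$\frac m{n^{k-1}}\ge C^kn^{1/(k+1)}\log(1/\delta)\ge \frac{C^k}{k+1}\log n\,\log(1/\delta).$$
It remains to analyze Steps 3 and 4 run on the true $u_i$ and $T_i$. Relabeling $[n]$ does not affect their output.

*Every output is correct.* Since $e_s\in V_J$, the true pixel $(x_s)_\ell$ lies in every list with apex $s$. So an output for $s$ can only be $|x_s|$.

*There are enough outputs.* Call $s$ *pinned* if it has a selected simplex and the candidate sets of its selected simplices have no common member other than $\pm e_s$. Only finitely many vectors can ever be candidates. Almost surely, then, distinct candidates have distinct inner products with each $p_\ell$. By (2), only $\pm(x_s)_\ell$ can survive for a pinned $s$, so every pinned $s$ produces an output.

By Lemmas 4.6 and 4.7, there is a $\rho\ge2^{-O(k)}$ with the following property. For any fixed $v\ne\pm e_s$, each batch has probability at least $\rho$ of supplying a selected simplex $J$ with $v\notin V_J$.

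In particular, the first $\lfloor r/2\rfloor$ batches supply a selected simplex, except with probability $(1-\rho)^{\lfloor r/2\rfloor}$. Condition on those batches and fix one such simplex. It has at most $2^{k+1}$ candidates other than $\pm e_s$. The remaining batches are independent, so each of these candidates survives them with probability at most $(1-\rho)^{\lfloor r/2\rfloor}$. Hence
$$\mathbb P[s\text{ is not pinned}]\le(1+2^{k+1})\,e^{-\rho\lfloor r/2\rfloor}.\tag{3}$$
Since $h\le7n^{k-k/(k+1)}$, we have $r\ge\lfloor C^k\log(t/\delta)/7\rfloor$. So (3) is at most $\delta/(3t)$ for large $C$. Thus $s=1,\dots,t$ are all pinned, except with probability $\delta/3$.

*Running time.* Steps 1 and 2 fit the bound because $k^2\le d$. So does computing all the numbers $\langle u_i,p_\ell\rangle$.

To select the simplices, for each $s$ and each $j_0\notin I_s$ we scan $I_s$ for sets in the same batch that are adjacent to $T_{j_0}$, keeping the first copy of each. There is a simplex starting with $j_0$ exactly when we find $k$ distinct sets. As $\sum_s|I_s|=km$, this costs $O(k^2m^2)$.

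At most $nr\le m$ simplices are selected. Forming and intersecting one list costs $O(4^k)\le O(m)$, so all lists at all pixels cost $O(dm^2)$. ∎

## Appendix A: The Degenerate Cases

Neither appendix is used in the proof of Theorem 4.1. Here we show that the last two conditions in (A) cannot be dropped from Theorem 1.1.

**The Case $n=2k$.** Replace each $T_i$ by its complement, and each private image by
$$x_s'=\frac1k\sum_{a\in[n]}x_a-x_s .$$
The map on images is an orthogonal involution, so the joint distribution is preserved. The attacker's input is unchanged, because $\sum_{s\notin T}x'_s=\sum_{s\in T}x_s$ for every $k$-set $T\subset[n]$. But for $k\ge2$, almost surely no $|x'_s|$ equals any $|x_a|$. So no algorithm recovers even one private image with probability above $1/2$.

**The Case $k_{\mathsf{pub}}=n_{\mathsf{pub}}\ge1$.** All public parts equal the same vector $u$. Given a row $p$ of $\mathbf X$, let $p'$ have the same public coordinates, and private coordinates
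$$p'_s=-p_s-2\langle u,p\rangle/\sqrt k .$$
This linear involution negates every $\langle w_i,p\rangle$, so $p$ and $p'$ produce the same input. Almost surely $|p'_s|\ne|p_s|$ for every private $s$.

Even an attacker who is told the pair $\{p,p'\}$ at every pixel faces $d$ independent choices, and in each choice both options have positive conditional probability. A guess therefore equals a given $|x_s|$ with probability at most $\theta^d$, for some $\theta<1$ independent of $d$. The success probability is at most $n\theta^d$, which tends to $0$ as $d\to\infty$.

## Appendix B: Vanishing Failure Probability When $k=2$

Let $k=2$, and choose $m_0=\Theta(n^{4/3})$ so that (3) is at most $1/2$ with $m_0$ samples. Let $G$ be the number of indices pinned by the first $m_0$ samples, so that $\mathbf EG\ge n/2$. Further batches cannot unpin an index.

Let $G^{(i)}$ be the value of $G$ after $w_i$ is resampled independently. The resampling affects $s$ only if $i$ lies in a simplex with apex $s$ before or after it. At either time, the number of such $s$ is at most $2+D$, where $D$ counts the $s\notin T_i$ for which both pairs $\{s,a\}$ with $a\in T_i$ were drawn.

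Put $\mu=m_0/N=O(n^{-2/3})$. Given $T_i$, any $q$ other distinct pairs are all drawn with probability at most $\mu^q$. Hence $\mathbf ED^2\le n\mu^2+n^2\mu^4=O(1)$. The Efron–Stein inequality for functions of independent variables [Ste86] gives
$$\operatorname{Var}G\le\tfrac12\sum_{i\le m_0}\mathbf E\big(G-G^{(i)}\big)^2=O(n^{4/3}).$$
By Chebyshev's inequality, $G\ge n/4$ except with probability $O(n^{-2/3})$. Lemma 4.3 (with $\delta=1/n$) and Lemma 4.4 each fail with probability $O(1/n)$. So under the hypotheses of Theorem 1.1, Algorithm 1 recovers at least $n/4$ private images with probability $1-O(n^{-2/3})$.
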